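\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Tor}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Gr}{\mathsf G}
\newcommand{\g}{\mathfrak g}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Ob}{\mathcal O}
\newcommand{\sT}{\mathsf T}
\newcommand{\sM}{\mathsf M}
\newcommand{\sF}{\mathsf F}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\de}{\,\mathrm d}
\newcommand{\nm}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
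\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dv}{div}

\title[A CLT uniform in time and depth]{A central limit theorem for mixtures of quantum neural networks, uniformly in time and depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the fluctuations of a mixture of $N$ quantum experts trained by gradient flow. A Central Limit Theorem (CLT) is known for a fixed circuit on a bounded time interval. For layered circuits satisfying a generic controllability condition, we prove it with rate $N^{-1/2}$, uniformly over all training times and all sufficiently large depths $L$. Convergence of the training is proved, not assumed. We cover every interior label vector when the data are generically re-uploaded, and almost every attainable label vector when the observable has two outcomes. If $N$ and $L$ diverge together, at any relative speed, the fluctuations converge to the Gaussian solution of a linear transport equation on a unitary group. They may be centered at the infinite-depth limit when $L\gg\sqrt N$. Examples show that this threshold is sharp and that controllability cannot be dropped.
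\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A quantum neural network is a circuit whose gates depend on an input $x$ and on trainable angles $\theta\in\Tor^d$. Its output $f(\theta,x)$ is the mean value of an observable in the final state. Training is a nonconvex problem, and many rigorous results describe limits of large size. A single circuit on many qubits can train lazily and become a Gaussian process \cite{GD}. A different limit arises for the Mixture of Experts (MoE)
\[
F_N(\Theta,x)=\frac1N\sum_{i=1}^Nf(\theta^i,x),
\]
trained by gradient flow on the quadratic loss. The empirical measure $\mu^N_s$ of the parameters then converges to the solution $\mu_s$ of a continuity equation \cite{MPD}. The main theorem of Melchor Hernandez \cite[Theorem 1.1]{MH} states that $\delta^N_s=\sqrt N(\mu^N_s-\mu_s)$ converges in law to the solution of a linear transport equation. The circuit and the time horizon are fixed, and no rate is given. Three problems are left open in \cite[Section 5]{MH}: uniformity in time, experts whose number of parameters grows with $N$, and the limit $d\to\infty$. We address the three together.

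On bounded time intervals, mean-field CLTs go back to Braun and Hepp \cite{BH}. Rates were obtained by Duerinckx \cite{Du}, and neural networks were treated in \cite{SS,CRBV}. Uniform-in-time rates for systems driven by Brownian noise appear in \cite{BS}. For noiseless training, Chen, Rotskoff, Bruna and Vanden-Eijnden \cite{CRBV} bound the limiting fluctuations at large times, sending $N\to\infty$ first. Glasgow and Bruna \cite{GB} bound the output error at finite $N$ uniformly in time. These two works assume that the mean-field dynamics converges fast enough, and neither gives a limit law that is uniform in time. Large-depth limits of classical residual networks are studied in \cite{Ch,Comp}.

On the quantum side, the closest work is that of You, Chakrabarti, Chen and Wu \cite{YCW,YCCW}. They found that the gradient flow of a single deep circuit approaches a Riemannian gradient flow, and the double-bracket equation \eqref{eq:bracket} below is theirs. For supervised learning, \cite{YCCW} takes independent Haar-random gates and proves exponential convergence under an assumed lower bound on the limiting kernel, which is verified for one training point. We will need to prove such a bound for the MoE. We will also need to control the effect of finite depth on the scale of the fluctuations.

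\subsection{Our results}
The following statement is informal; see Theorems \ref{thm:general}, \ref{thm:labels} and \ref{thm:main} for precise versions.

\begin{thm}\label{thm:informal}
Let each expert consist of $L$ copies of a controllable layer on a fixed number of qubits, with independent uniform initial angles. Assume one of the following.
\begin{itemize}
\item[(A)] The data are re-uploaded so that the training inputs can be controlled independently, and every label lies strictly between the extreme eigenvalues of the observable.
\item[(B)] The observable has two distinct eigenvalues, and the label vector is attainable and lies outside a closed null set.
\end{itemize}
Let $\delta_s$ be the Gaussian solution of the transport equation of \cite{MH} at depth $L$. There are $C$ and $L_0$ such that, for all $N$ and all inputs $x$,
\[
\sup_{L\ge L_0}\ \sup_{0\le s\le\infty}\ \mathcal W_1\big(\nm{\delta^N_s,f(\cdot,x)},\nm{\delta_s,f(\cdot,x)}\big)\le\frac C{\sqrt N}.
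\]
If $L=L_N\to\infty$, the fluctuations converge in law, as processes on $[0,\infty]$, to the Gaussian solution of a transport equation on a unitary group. The limit does not depend on the sequence $L_N$. If $L_N/\sqrt N\to\infty$, the same holds after centering at the infinite-depth mean-field limit.
\end{thm}

Controllability holds for almost every choice of the fixed gates. Case (B) includes all Pauli observables and all encodings of the data in the initial state.

The proof has three parts. First, a stability estimate gives a CLT whose constants do not depend on the circuit. Its mechanism, the integrability of the residual, is that of \cite{CRBV,GB}. Second, we prove global convergence of the infinite-depth mean-field flow. Third, we compare finite and infinite depth, with error $O(1/L)$, by replacing the gates one at a time.

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:main} states the results. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:concl} lists what remains open.

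\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Training data and quantum neural networks}
Let $\X$ be a finite set of inputs. The training inputs are $x_1,\dots,x_n$, with label vector $y\in\R^n$. An expert acts on $m$ qubits and has model function
\[
f(\theta,x)=\langle0^m|U^\dagger\Ob\,U|0^m\rangle,\qquad
U=V_d(x)e^{-i\theta_dG_d/2}\cdots V_1(x)e^{-i\theta_1G_1/2}V_0(x).
\]
The $V_j(x)$ are unitary, and $G_j$ and $\Ob$ are Hermitian with norm at most one. As in \cite{MH}, $f$ is taken to be a function on $\Tor^d=(\R/2\pi\mathbb Z)^d$. We write $\Phi=(f(\cdot,x_j))_{j\le n}$.

\subsection{Gradient flow and the mean-field limit}
The initial parameters $\theta_0^i$ are independent, with uniform law $\mu_0$. They evolve by
\[
\frac{\mathrm d\Theta_s}{\mathrm ds}=-\frac Nd\nabla\mathcal L(\Theta_s),\qquad
\mathcal L(\Theta)=\frac12\sum_{j=1}^n(F_N(\Theta,x_j)-y_j)^2 .
\]
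The time of \cite{MH} is $t=s/d$. This change of clock does not affect statements that are uniform in time. Put
\[
B=-\tfrac1dD\Phi^\top,\qquad k=\tfrac1dD\Phi\,D\Phi^\top .
\]
For a control $u$ with values in $\R^n$, let $X_s[u]$ be the flow of $\dot\theta=B(\theta)u_s$. The mean-field limit \cite{MPD} is the unique solution of
\begin{equation}\label{eq:mf}
\mu_s=X_s[r]_\#\mu_0,\qquad r_s=\nm{\mu_s,\Phi}-y .
\end{equation}
Its residual satisfies $\dot r_s=-K_sr_s$, where $K_s=\nm{\mu_s,k}\ge0$. The empirical measure $\mu^N_s$ obeys the same equations, started from $\mu_0^N$, with residual $r^N$ and kernel $K^N$. All residuals, and the ranges of all kernels, lie in
\[
E=\operatorname{span}\{\Phi(\theta)-y:\theta\in\Tor^d\}.
\]

\begin{defn}
Let $T\in(0,\infty]$, $S<\infty$ and $\lambda>0$. The flow is \emph{$(S,\lambda)$-stable up to time $T$} if $K_s\ge\lambda$ on $E$ for $S<s<T$.
\end{defn}

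For finite $T$, every flow is trivially $(T,1)$-stable up to time $T$.

\subsection{Layered circuits}
Let $d=pL$, and partition $\X$ into classes $\X_1,\dots,\X_q$. We call the circuit \emph{layered} if, for all $j\ge1$,
\[
G_{j+p}=G_j,\qquad G_j^2=I,\qquad G_j\ne\pm I,\qquad V_{j+p}=V_j,
\]
and $V_j(x)$ depends only on the class of $x$. The encoded states $|x\rangle=V_0(x)|0^m\rangle$ are arbitrary. If $q=1$, the input enters only through the initial state. If $q=|\X|$, it may be re-uploaded in every layer. We assume that the extreme eigenvalues $o_-<o_+$ of $\Ob$ are distinct.

Let $\Gr=PU(2^m)^q$, with Haar probability measure $\nu_0$. Its Lie algebra $\g=\mathfrak{su}(2^m)^q$ carries the Hilbert--Schmidt product. The adjoint representation identifies $\Gr$ with a group of orthogonal maps of $\g$. Let $v_j\in\Gr$ collect the $q$ values of $V_j$, and let $\gamma_j\in\g$ have all its components equal to the traceless part of $-iG_j/2$. Define
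\[
W_0=1,\qquad W_j(\theta)=v_j\exp(\theta_j\gamma_j)W_{j-1}(\theta),\qquad H_j=W_{j-1}^\top\gamma_j .
\]
Then
\begin{equation}\label{eq:dW}
\partial_jW_l=W_l\ad H_j\qquad(j\le l).
\end{equation}
Moreover $f(\theta,x)=\bar f(W_d(\theta),x)$, where $\bar f(w,x)=\langle x|w_a^\dagger\Ob w_a|x\rangle$ for $x\in\X_a$, and the unitary $w_a$ represents the $a$-th component of $w$.

\begin{defn}
The circuit is \emph{controllable} if the one-layer elements $W_p(\theta)$, $\theta\in\Tor^p$, generate a dense subgroup of $\Gr$.
\end{defn}

This holds for Haar-almost every $(v_1,\dots,v_p)$, by Lemma \ref{lem:mix}. It also holds if $q=1$, $v_j=1$, and the $\gamma_j$ generate $\g$ as a Lie algebra.

\subsection{The infinite-depth flow}
For smooth $h$ on $\Gr$, define $\nabla h(w)\in\g$ by $\nm{\nabla h(w),\xi}=\frac{\mathrm d}{\mathrm d\epsilon}h(w\exp\epsilon\xi)|_{\epsilon=0}$. Set
\[
\bar\Phi=(\bar f(\cdot,x_j))_{j\le n},\qquad b(w)z=-\nabla(z\cdot\bar\Phi)(w),\qquad
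c_j=\frac{|\gamma_j|^2}{\dim\g},\qquad c=\frac1p\sum_{j=1}^pc_j .
\]
Let $Y_s[u]$ be the flow of $\dot w=c\,w\ad(b(w)u_s)$. The analogue of \eqref{eq:mf} is
\begin{equation}\label{eq:mfG}
\nu_s=Y_s[\bar r]_\#\nu_0,\qquad \bar r_s=\nm{\nu_s,\bar\Phi}-y .
\end{equation}
This is the continuity equation $\partial_s\nu_s=c\dv(\nu_s\grad(\bar r_s\cdot\bar\Phi))$. It is well posed, since the coefficients are smooth and $\Gr$ is compact. We have $\dot{\bar r}=-\bar K\bar r$, with $(\bar K_s)_{ij}=c\int\nm{\nabla\bar\Phi_i,\nabla\bar\Phi_j}\de\nu_s$.

The \emph{attainable} labels form the compact convex set $\Y=\operatorname{conv}\bar\Phi(\Gr)$. No mixture can interpolate a label vector outside $\Y$. Let $\bar E$ be the direction space of the affine hull of $\Y$. The words ``open'' and ``null'' refer to this affine hull. Finally, put
\[
\Y_*=\Big\{y\in\Y:\ \liminf_{s\to\infty}\lambda_{\min}(\bar K_s|_{\bar E})>0\Big\}.
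\]

\subsection{The functional setup}
For $\varphi$ on $\Tor^d$, let $\|\varphi\|_j=\max_{|\alpha|\le j}\sup|\partial^\alpha\varphi|$. We give $\R^d$ the $\ell^1$ norm $|\cdot|_1$, so that the multilinear form $D^j\varphi$ has norm at most $\|\varphi\|_j$. Each differentiation of $f$ inserts a commutator with some $G_l/2$. Hence, for every $j\ge0$,
\begin{equation}\label{eq:der}
\|f(\cdot,x)\|_j\le1,\qquad\|k_{ab}\|_j\le2^j,\qquad
|D^jB[\xi_1,\dots,\xi_j]z|_1\le\sqrt n\,|z|\prod_i|\xi_i|_1 .
\end{equation}
Likewise, for a layered circuit and smooth $h$, the norm $\|h\circ W_d\|_2$ is bounded uniformly in $d$. We write $\mathcal W_1$ for the Wasserstein distance of order one between the laws of real random variables. The space $C([0,\infty])$ consists of continuous functions with a limit at infinity, with the supremum norm.

We use three published results.
\begin{itemize}
\item[(F1)] If $\zeta_i$ are i.i.d., centered, with variance $\sigma^2>0$, then $\mathcal W_1(N^{-1/2}\sum_{i\le N}\zeta_i,\mathcal N(0,\sigma^2))\le\E|\zeta_1|^3/(\sigma^2\sqrt N)$ \cite{Go}. In particular the distance is at most $\|\zeta_1\|_\infty/\sqrt N$, also when $\sigma=0$.
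\item[(F2)] Every trajectory of a real-analytic gradient flow on a torus converges \cite{Lo}. Thus $\mu^N_\infty$ is well defined.
\item[(F3)] A semialgebraic set has finitely many connected components, and is a finite disjoint union of smooth semialgebraic manifolds \cite[Chapter 2]{BCR}.
\end{itemize}

\section{Central limit theorems for quantum neural networks}\label{sec:main}

Let $\delta^N_s=\sqrt N(\mu^N_s-\mu_s)$. The fluctuation of the model function is $\psi_N(s,x)=\nm{\delta^N_s,f(\cdot,x)}$. In our clock, the transport equation of \cite{MH} reads
\begin{equation}\label{eq:tr}
\partial_s\delta_s=-\nabla_\theta\cdot\big(\delta_s\,Br_s+\mu_s\,B\nm{\delta_s,\Phi}\big).
\end{equation}
Its counterpart on $\Gr$ is
\begin{equation}\label{eq:trG}
\partial_s\bar\delta_s=c\dv\big(\bar\delta_s\grad(\bar r_s\cdot\bar\Phi)+\nu_s\grad(\nm{\bar\delta_s,\bar\Phi}\cdot\bar\Phi)\big).
\end{equation}
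Both are understood weakly. We denote by $\delta$ and $\bar\delta$ the centered Gaussian solutions, constructed in Section \ref{sec:proofs}, whose initial variances are $\operatorname{Var}_{\mu_0}(\varphi)$ and $\operatorname{Var}_{\nu_0}(h)$.

\subsection{Our main results}
The first theorem applies to every circuit.

\begin{thm}\label{thm:general}
Let the flow be $(S,\lambda)$-stable up to time $T\le\infty$. There are linear maps $\Lambda_s$ from $C^2(\Tor^d)$ to bounded $\mu_0$-centered functions, and a constant $C=C(n,|y|,S,\lambda)$, such that for all $N$ and $\varphi\in C^2(\Tor^d)$,
\begin{gather}
\E\sup_{s\le T}\Big|\nm{\delta^N_s,\varphi}-\frac1{\sqrt N}\sum_{i=1}^N\Lambda_s\varphi(\theta^i_0)\Big|^2\le\frac{C\|\varphi\|_2^2}N,\label{eq:lin}\\
\sup_{s\le T}\mathcal W_1\big(\nm{\delta^N_s,\varphi},\nm{\delta_s,\varphi}\big)\le\frac{C\|\varphi\|_2}{\sqrt N}.\label{eq:BE}
\end{gather}
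Moreover, $\delta^N\to\delta$ in law in $C([0,T];H^{-a}(\Tor^d))$ for every $a>2+d/2$.
\end{thm}

\begin{rem}
For finite $T$ the hypothesis is void, so this contains the CLT of \cite{MH} and adds a rate. We use $H^{-a}$ in place of the dual of $H^1$ used there, because the latter does not contain Dirac masses when $d\ge2$.
\end{rem}

The second theorem is a global convergence result for the infinite-depth flow.

\begin{thm}\label{thm:labels}
The set $\Y_*$ is open and contains $\nm{\nu_0,\bar\Phi}$. Moreover:
\begin{itemize}
\item[(A)] If $x_1,\dots,x_n$ lie in different classes, then $\Y=[o_-,o_+]^n$ and $\Y_*=(o_-,o_+)^n$.
\item[(B)] If $\Ob$ has exactly two distinct eigenvalues, then $\Y\setminus\Y_*$ is null, for any classes and any encoded states.
\end{itemize}
\end{thm}

We can now state the main theorem.

\begin{thm}\label{thm:main}
Consider a controllable layered circuit, and let $y\in\Y_*$.
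\begin{itemize}
\item[a.] There are $L_0$ and $C$ such that \eqref{eq:lin} and \eqref{eq:BE} hold with $T=\infty$ for all $N\ge1$ and all $L\ge L_0$.
\item[b.] Let $L=L_N\to\infty$. Then, jointly for finitely many $h\in C^\infty(\Gr)$,
\[
\nm{\delta^N_\cdot,h\circ W_d}\longrightarrow\nm{\bar\delta_\cdot,h}\qquad\text{in law in }C([0,\infty]).
\]
\item[c.] For $h\in C^\infty(\Gr)$ and $L\ge L_0$, we have $\sup_s|\nm{\mu_s,h\circ W_d}-\nm{\nu_s,h}|\le C_h/L$. Consequently, if $L_N/\sqrt N\to\infty$, then
\begin{equation}\label{eq:recenter}
\sqrt N\big(F_N(\Theta_\cdot,x)-\nm{\nu_\cdot,\bar f(\cdot,x)}\big)\longrightarrow\nm{\bar\delta_\cdot,\bar f(\cdot,x)}\qquad\text{in law in }C([0,\infty]).
\end{equation}
\end{itemize}
\end{thm}

In the clock of \cite{MH}, item b shows that at each fixed $t>0$ the output fluctuation converges to $\nm{\bar\delta_\infty,\bar f(\cdot,x)}$. Our last result shows that the hypotheses matter.

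\begin{prop}\label{prop:sharp}
\leavevmode
\begin{itemize}
\item[a.] There are a controllable one-qubit circuit and $y\in\Y_*$ such that, for $L_N\to\infty$, \eqref{eq:recenter} holds if and only if $L_N/\sqrt N\to\infty$.
\item[b.] There are a layered two-qubit circuit, with $n=1$, and $y\in(o_-,o_+)$ such that, at every depth, the mean-field loss tends to zero but $\psi_N(\infty,x_1)$ has a non-Gaussian limit.
\end{itemize}
\end{prop}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:general}}
We begin with two deterministic lemmas.

\begin{lem}\label{lem:flow}
Let $\|u\|_{L^1}\le C_0$ and $X_s=X_s[u]$. Let $J_{s,\tau}$ be the Jacobian at $X_\tau$ of the flow from time $\tau$ to time $s\ge\tau$, and put $a^\varphi_{s,\tau}=D\varphi(X_s)J_{s,\tau}B(X_\tau)$. There is $C=C(n,C_0)$ such that, for every locally integrable $z$, with $I_s=\int_0^s|z|$,
\begin{gather*}
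|a^\varphi_{s,\tau}|\le C\|\varphi\|_1,\qquad|\varphi(X_s[u+z])-\varphi(X_s)|\le C\|\varphi\|_1I_s,\\
\Big|\varphi(X_s[u+z])-\varphi(X_s)-\int_0^sa^\varphi_{s,\tau}z_\tau\de\tau\Big|\le C\|\varphi\|_2I_s^2 .
\end{gather*}
Moreover $\partial_sa^\varphi_{s,\tau}=a^{D\varphi Bu_s}_{s,\tau}$, and $\|D\varphi Bu_s\|_1\le C\|\varphi\|_2|u_s|$.
\end{lem}

\begin{proof}
By \eqref{eq:der} and Gr\"onwall's inequality, $J_{s,\tau}$ has norm at most $e^{\sqrt nC_0}$ on $\ell^1$. Lift the flows to $\R^d$. The difference $\Delta=X[u+z]-X$ satisfies
\[
\dot\Delta=(B(X+\Delta)-B(X))u+B(X+\Delta)z,
\]
so $|\Delta_s|_1\le CI_s$. It follows that $\dot\Delta=DB(X)[\Delta]u+B(X)z+O(|u|I^2+|z|I)$ in $\ell^1$. Duhamel's formula gives $\Delta_s=\int_0^sJ_{s,\tau}B(X_\tau)z_\tau\de\tau+O(I_s^2)$, and Taylor's formula for $\varphi$ gives the estimates. The last assertions follow from the chain rule and \eqref{eq:der}.
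\end{proof}

\begin{lem}\label{lem:stab}
Let $K_s,K'_s$ be continuous positive semidefinite matrices with range in a subspace $E$. Assume $K_s\ge\lambda$ on $E$ for $S<s<T$, and put $\kappa=\lambda/4$. Given $C_0$, there are $C,\varepsilon_0>0$, depending only on $C_0,S,\lambda$, such that the following hold on $[0,T)$ for $E$-valued $C^1$ curves.
\begin{itemize}
\item[(i)] If $|z_0|\le\varepsilon$ and $|\dot z_s+K_sz_s|\le C_0e^{-\kappa s}(\varepsilon+\int_0^s|z|)$, then $|z_s|\le C\varepsilon e^{-\kappa s}$.
\item[(ii)] Let $\dot r=-Kr$ and $\dot r'=-K'r'$, with $|r_0|\le C_0$ and $|r'_0-r_0|\le\varepsilon\le\varepsilon_0$. If $\|K'_s-K_s\|\le C_0(\varepsilon+\int_0^s|r'-r|)$, then
\[
|r'_s-r_s|\le C\varepsilon e^{-\kappa s},\qquad\|K'_s-K_s\|\le C\varepsilon\le\lambda/4 .
\]
\end{itemize}
\end{lem}

\begin{proof}
For (i) we use only the lower bound $\lambda/2$. It shows that the propagator of $-K$ from $\tau$ to $s$ has norm at most $e^{2\kappa S}e^{-2\kappa(s-\tau)}$ on $E$. The function $I_s=\varepsilon+\int_0^s|z|$ is nondecreasing, so Duhamel's formula gives $\dot I_s=|z_s|\le Ce^{-\kappa s}I_s$. Hence $I_s\le e^{C/\kappa}\varepsilon$, and (i) follows.

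For (ii), the difference $z=r'-r$ solves $\dot z+K'z=(K-K')r$, and $|r_s|\le Ce^{-\lambda s}$. As long as $\|K'-K\|\le\lambda/2$, the proof of (i) applies to $K'$. It gives $|z_s|\le C\varepsilon e^{-\kappa s}$, and therefore $\|K'_s-K_s\|\le C\varepsilon$. Choose $\varepsilon_0$ with $C\varepsilon_0\le\lambda/4$. By continuity the bounds then persist up to time $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\|\varphi\|_2\le1$. Stability gives $|r_s|\le Ce^{-\lambda s}$, so Lemma \ref{lem:flow} applies with $u=r$. Put $A^\varphi_{s,\tau}=\nm{\mu_0,a^\varphi_{s,\tau}}$.

\emph{Step 1: the linear equation.} We use a Volterra representation, as in \cite{CRBV}. For a finite signed measure $\xi$ of total mass zero, define $\eta_s$ by
\begin{equation}\label{eq:volt}
\nm{\eta_s,\varphi}=\nm{\xi,\varphi\circ X_s}+\int_0^sA^\varphi_{s,\tau}\rho_\tau\de\tau,\qquad\rho_s=\nm{\eta_s,\Phi}.
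\end{equation}
Taking $\varphi=\Phi$ gives a Volterra equation for $\rho$ with bounded continuous kernel. Its unique solution is linear in $\xi$ and takes values in $E$. Differentiating \eqref{eq:volt} gives the weak form of \eqref{eq:tr}:
\begin{equation}\label{eq:weak}
\partial_s\nm{\eta_s,\varphi}=\nm{\eta_s,D\varphi Br_s}+\nm{\mu_s,D\varphi B}\rho_s .
\end{equation}
In particular $\dot\rho+K\rho=-\nm{\eta,k}r$. By \eqref{eq:volt} and Lemma \ref{lem:stab}(i),
\[
|\rho_s|\le C[\xi]e^{-\kappa s},\qquad\text{where }[\xi]=|\nm{\xi,\Phi}|+\sup_s\|\nm{\xi,k\circ X_s}\|.
\]
Define $\Lambda_s\varphi(\theta)=\nm{\eta_s,\varphi}$, with $\xi$ equal to the Dirac mass at $\theta$ minus $\mu_0$. This function is centered, by linearity. Equations \eqref{eq:volt} and \eqref{eq:weak} give
\begin{equation}\label{eq:Lam}
|\Lambda_s\varphi|\le C,\qquad|\partial_s\Lambda_s\varphi|\le Ce^{-\kappa s}.
\end{equation}
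Let $\mathcal G$ be an isonormal Gaussian process on $L^2(\mu_0)$, and set $\nm{\delta_s,\varphi}=\mathcal G(\Lambda_s\varphi)$. By \eqref{eq:Lam} this process has a continuous version on $[0,T]$, and by \eqref{eq:weak} it solves \eqref{eq:tr}.

\emph{Step 2: a good event.} Suppose that $|g_s(\theta)|\le C$ and $|\partial_sg_s(\theta)|\le Ce^{-\kappa s}$ for $s\ge\tau$. Then
\begin{equation}\label{eq:mom}
\Big\|\sup_{s\ge\tau}|\nm{\delta^N_0,g_s}|\Big\|_{L^4}\le\|\nm{\delta^N_0,g_\tau}\|_{L^4}+\int_\tau^T\|\nm{\delta^N_0,\partial_sg_s}\|_{L^4}\de s\le C,
\end{equation}
by the fourth-moment bound for sums of bounded independent variables. Hence $Z=[\delta^N_0]$ satisfies $\E Z^4\le C$, and the event $\Omega=\{Z\le\varepsilon_0\sqrt N\}$ has probability at least $1-CN^{-2}$. We have
\[
K^N_s-K_s=N^{-1/2}\nm{\delta^N_0,k\circ X_s}+\nm{\mu^N_0,k\circ X_s[r^N]-k\circ X_s}.
\]
So Lemma \ref{lem:stab}(ii) applies on $\Omega$, with $\varepsilon=Z/\sqrt N$. Writing $\rho^N=\sqrt N(r^N-r)$, we obtain
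\begin{equation}\label{eq:apriori}
|\rho^N_s|\le CZe^{-\kappa s},\qquad\|\nm{\delta^N_s,k}\|\le CZ\qquad\text{on }\Omega .
\end{equation}

\emph{Step 3: the remainder.} By Lemma \ref{lem:flow} and \eqref{eq:apriori}, on $\Omega$,
\[
\nm{\delta^N_s,\varphi}=\nm{\delta^N_0,\varphi\circ X_s}+\int_0^sA^\varphi_{s,\tau}\rho^N_\tau\de\tau+\mathcal R^\varphi_s,
\]
where
\[
\sup_s|\mathcal R^\varphi_s|\le\frac C{\sqrt N}\Big(Z^2+Z\int_0^Te^{-\kappa\tau}\sup_{s\ge\tau}|\nm{\delta^N_0,a^\varphi_{s,\tau}}|\de\tau\Big).
\]
By \eqref{eq:mom}, the right-hand side has $L^2$ norm at most $C/\sqrt N$.

Now take $\xi=\delta^N_0$ in \eqref{eq:volt}, so that $\nm{\eta_s,\varphi}=N^{-1/2}\sum_i\Lambda_s\varphi(\theta_0^i)$. Put $z=\rho^N-\rho$. Then $z_0=0$, and
\begin{gather*}
\nm{\delta^N_s-\eta_s,\varphi}=\int_0^sA^\varphi_{s,\tau}z_\tau\de\tau+\mathcal R^\varphi_s,\\
\dot z+Kz=-\nm{\delta^N-\eta,k}r-N^{-1/2}\nm{\delta^N,k}\rho^N .
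\end{gather*}
Use the first identity for the entries of $k$, and apply Lemma \ref{lem:stab}(i) with $\varepsilon=\sup_s\|\mathcal R^k_s\|+Z^2/\sqrt N$. This gives $\int_0^T|z|\le C\varepsilon$, so $\Omega$ contributes at most $C/N$ to \eqref{eq:lin}. On the complement, the square in \eqref{eq:lin} is at most $CN$, and the contribution is again at most $C/N$.

\emph{Step 4: the Gaussian limit.} Estimate \eqref{eq:BE} follows from \eqref{eq:lin}, \eqref{eq:Lam} and (F1). The Fourier mode of frequency $j\in\mathbb Z^d$ has $\|\cdot\|_2$ norm at most $1+|j|^2$. For $a>2+d/2$ we may therefore sum \eqref{eq:lin} and the squares of \eqref{eq:Lam} over $j$, with weights $(1+|j|^2)^{-a}$. Thus $\delta^N-\eta\to0$ in probability in $C([0,T];H^{-a})$. Also, $\eta$ is a normalized sum of bounded i.i.d.\ elements of the Hilbert space with squared norm $\|\eta_0\|^2_{H^{-a}}+\int_0^Te^{\kappa s}\|\dot\eta_s\|^2_{H^{-a}}\de s$. This space embeds continuously in $C([0,T];H^{-a})$, and the CLT in Hilbert spaces concludes the proof.
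\end{proof}

Lemma \ref{lem:flow} also holds for $Y_s[u]$, since its vector fields are smooth on a compact manifold. For $y\in\Y_*$, Step 1 can therefore be repeated on $\Gr$. It defines $\bar A^h_{s,\tau}$, $\bar\Lambda_s$ and the Gaussian solution $\bar\delta$ of \eqref{eq:trG}.

\subsection{Proof of Theorem \ref{thm:labels}}
Let $y\in\Y_*$, and let $y'$ be a nearby point of the affine hull of $\Y$. Lemmas \ref{lem:flow} and \ref{lem:stab}(ii), with $\varepsilon=|y-y'|$, show that the kernel for $y'$ is eventually bounded below on $\bar E$. Its residual then tends to zero, so $y'\in\Y_*$. Thus $\Y_*$ is open.

For $y=\nm{\nu_0,\bar\Phi}$ the flow is stationary. If $z\cdot\bar K_0z=0$, then $z\cdot\bar\Phi$ is constant, so $z\perp\bar E$. Hence this $y$ belongs to $\Y_*$.

The flow \eqref{eq:mfG} is a product of flows, one for each class, and $\Y$ and $\Y_*$ are products as well. We may therefore assume $q=1$. Regard $w$ as a unitary matrix, and put $P=w^\dagger\Ob w$ and $R(z)=\sum_jz_j|x_j\rangle\langle x_j|$. Then $\nabla(z\cdot\bar\Phi)=[P,R(z)]$. With $R_s=R(\bar r_s)$, this gives
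\begin{equation}\label{eq:bracket}
\dot w=-c\,w[P,R_s],\qquad\dot P=-c[P,[P,R_s]],\qquad z\cdot\bar K_sz=c\int\|[P,R(z)]\|^2_{\rm HS}\de\nu_s .
\end{equation}

\begin{proof}[Proof of (A)]
Here $n=1$ and $\Y=[o_-,o_+]$. The vector $v=w|x_1\rangle$ solves $\dot v=-c\bar r(\Ob-\nm{v,\Ob v})v$. Hence $v_s$ is the normalization of $e^{\tau_s\Ob}v_0$, where $\dot\tau=-c\bar r$ and $v_0$ is uniform on the sphere. Let
\[
g(\tau)=\E\,\frac{\nm{v_0,\Ob e^{2\tau\Ob}v_0}}{\nm{v_0,e^{2\tau\Ob}v_0}}.
\]
Its derivative is twice an averaged variance of $\Ob$, so $g'>0$. By dominated convergence, $g(\pm\infty)=o_\pm$. For $y\in(o_-,o_+)$, the solution of $\dot\tau=c(y-g(\tau))$ converges to $g^{-1}(y)$. So $\bar K_s=c\,g'(\tau_s)$ has a positive limit. The endpoints are excluded because $\Y_*$ is open.
\end{proof}

For (B) we use the classical linearization of Riccati flows on Grassmannians \cite{HM}; see \cite{WS,Li} for mean-field versions on circles and spheres. Step 2 below adapts the generic finiteness of critical points of a distance function \cite{EDD}. Step 4 follows the principle of Chizat and Bach \cite{CB} that a well-spread flow can only converge to a minimizer.

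\begin{proof}[Proof of (B)]
Write $P=o_-I+\omega\Pi$, where $\omega=o_+-o_-$ and $\Pi$ is a projection of fixed rank $\ell$. Put
\[
\mathcal C=\{M:0\le M\le I,\ \tr M=\ell\},\qquad\mathcal A(M)=\big(o_-+\omega\langle x_j|M|x_j\rangle\big)_{j\le n}.
\]
The set $\mathcal C$ is the convex hull of the projections of rank $\ell$, so $\Y=\mathcal A(\mathcal C)$. Let $\pi_s$ be the law of $\Pi$ under $\nu_s$, and let $M_s$ be its mean. Then $\pi_0$ is uniform and $\bar r_s=\mathcal A(M_s)-y$. By \eqref{eq:bracket},
\[
\dot\Pi=-c\omega\big((I-\Pi)R_s\Pi+\Pi R_s(I-\Pi)\big).
\]
This equation is solved by the orthogonal projection onto $\Gamma_s(\operatorname{ran}\Pi_0)$, where
\[
\dot\Gamma_s=-c\omega R_s\Gamma_s,\qquad\Gamma_0=I .
\]
Consider the semialgebraic set
\[
\mathcal Z=\big\{(M,z)\in\mathcal C\times\bar E:\ [R(z),M]=0,\ R(z)\text{ is scalar on }\operatorname{ran}M(I-M)\big\}.
\]

\emph{Step 1: limit points.} Let $\pi$ be a limit point of $\pi_s$ as $s\to\infty$, with mean $M$, and let $z\in\bar E$. We claim that
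\begin{equation}\label{eq:claim}
[\Pi,R(z)]=0\quad\pi\text{-a.e.}\qquad\Longrightarrow\qquad(M,z)\in\mathcal Z .
\end{equation}
Averaging gives $[R(z),M]=0$. Write $\Gamma_s=u\operatorname{diag}(a_1,a_2,\dots)u'$, with $u,u'$ unitary and $a_1\ge a_2\ge\dots>0$. The factor $u'$ preserves $\pi_0$. Pass to a subsequence along which $u$ converges and each $a_j/a_\ell$ converges in $[0,\infty]$. Change basis so that $u\to I$. Let $J$ be the set of indices $j$ for which the limit of $a_j/a_\ell$ is finite and nonzero. It is an interval containing $\ell$.

A $\pi_0$-random subspace is spanned by vectors $e_i+\sum_{j>\ell}\zeta_{ji}e_j$, $i\le\ell$, where $\zeta$ has a positive density. The diagonal matrix multiplies $\zeta_{ji}$ by $a_j/a_i$. This ratio has a positive limit if $i,j\in J$, and tends to zero otherwise. So the support of $\pi$ consists of all matrices $I\oplus\Pi'\oplus0$, where $\Pi'$ is a projection on $\CC^J$ of rank $|J\cap[1,\ell]|$.

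If $\max J=\ell$, then $M$ is a projection and \eqref{eq:claim} follows. Otherwise, the differences of the $\Pi'$ span the traceless Hermitian matrices on $\CC^J$. Since $R(z)$ commutes with all of them, it is scalar on $\CC^J$, which contains $\operatorname{ran}M(I-M)$. This proves \eqref{eq:claim}.

\emph{Step 2: generic labels.} Take a $C^1$ curve $(M,z)$ in $\mathcal Z$, defined on an open interval. Then $\tr\dot M=0$. Since $0\le M\le I$, the compressions of $\dot M$ to $\ker M$ and to $\ker(I-M)$ vanish. The matrix $R(z)$ preserves these two spaces and is scalar on the orthogonal complement of their sum. Hence $\tr(R(z)\dot M)=0$. With $v=\mathcal A(M)$, this means that
\begin{equation}\label{eq:form}
z\cdot\mathrm dv=0\qquad\text{on every smooth submanifold of }\mathcal Z .
\end{equation}
Decompose $\mathcal Z$ as in (F3). The maps $v$ and $\chi=v-z$ take values in the affine hull of $\Y$. By Sard's theorem, almost every $y\in\Y$ is a regular value of both maps on every piece. Fix such a $y$. We claim:
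\begin{itemize}
\item[(i)] if $(M,z)\in\mathcal Z$ and $\mathcal A(M)=y$, then $z=0$;
\item[(ii)] only finitely many $z$ occur in pairs $(M,z)\in\mathcal Z$ with $\mathcal A(M)-z=y$.
\end{itemize}
In (i), $\mathrm dv$ maps onto $\bar E$, so \eqref{eq:form} forces $z=0$. For (ii), take the exterior derivative of \eqref{eq:form}. It gives $\sum_j\mathrm dz_j\wedge\mathrm dv_j=0$, and hence $\sum_j\mathrm dz_j\wedge\mathrm d\chi_j=0$. If $\xi$ is tangent to the fibre $\chi^{-1}(y)$ in a piece, then $\mathrm dz(\xi)$ is therefore orthogonal to the range of $\mathrm d\chi$, which is $\bar E$. So $z$ is constant on each connected component of the fibre. There are finitely many components by (F3).

\emph{Step 3: the residual converges.} The function $\bar r\cdot\bar K\bar r=-\frac12\partial_s|\bar r|^2$ is nonnegative, integrable and Lipschitz, so it tends to zero. Let $(\pi,z)$ be a limit point of $(\pi_s,\bar r_s)$, and let $M$ be the mean of $\pi$. By \eqref{eq:bracket} and \eqref{eq:claim}, $(M,z)\in\mathcal Z$. Also $\mathcal A(M)-z=y$. The limit set of the bounded curve $\bar r$ is thus finite, by (ii). It is also connected, so $\bar r_s$ has a limit $\bar r_\infty$.

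\emph{Step 4: the limit is zero.} The exterior power $\wedge^\ell\Gamma_s$ is the fundamental matrix of a linear system whose coefficient converges to a Hermitian matrix. The top eigenvalue of that matrix is
\[
\alpha=-c\omega\min_{M\in\mathcal C}\tr(R_\infty M).
\]
Split a solution as $\phi'+\phi''$, with $\phi'$ in the top eigenspace and $\phi''$ orthogonal to it. By the spectral gap, the cone $|\phi''|\le|\phi'|$ is forward invariant at large times. Inside it, $\partial_s\log|\phi'|\ge\alpha-o(1)$. Since $\wedge^\ell\Gamma_s$ is invertible, some nonzero solution lies in the cone at such a time. Therefore
\begin{equation}\label{eq:growth}
\liminf_{s\to\infty}s^{-1}\log\|{\wedge^\ell\Gamma_s}\|\ge\alpha .
\end{equation}

Let $\phi$ be a unit $\ell$-vector representing $\operatorname{ran}\Pi_0$. Then $\partial_s\log|(\wedge^\ell\Gamma_s)\phi|=-c\omega\tr(R_s\Pi_s)$. By the singular value decomposition, $|(\wedge^\ell\Gamma_s)\phi|$ is at least $\|{\wedge^\ell\Gamma_s}\|$ times the modulus of the first Pl\"ucker coordinate of $(\wedge^\ell u')\phi$. This modulus has the law of the modulus of an $\ell\times\ell$ minor of a Haar unitary, whose logarithm is integrable. Averaging over $\Pi_0$ gives
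\[
-c\omega\int_0^s\tr(R_\tau M_\tau)\de\tau\ge\log\|{\wedge^\ell\Gamma_s}\|-C .
\]
Choose $M_*\in\mathcal C$ with $\mathcal A(M_*)=y$. Then $\tr(R_\tau M_\tau)=\tr(R_\tau M_*)+|\bar r_\tau|^2/\omega$. Dividing by $s$ and using \eqref{eq:growth}, we find
\[
\tr(R_\infty M_*)+|\bar r_\infty|^2/\omega\le\min_{M\in\mathcal C}\tr(R_\infty M).
\]
Hence $\bar r_\infty=0$.

\emph{Step 5: the kernel does not degenerate.} Suppose $y\notin\Y_*$. By compactness and \eqref{eq:bracket}, there are a limit point $\pi$ and a unit vector $z\in\bar E$ with $[\Pi,R(z)]=0$ $\pi$-almost everywhere. The mean $M$ of $\pi$ satisfies $(M,z)\in\mathcal Z$ by \eqref{eq:claim}, and $\mathcal A(M)=y$ by Step 4. This contradicts (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $\theta$ have law $\mu_0$, and let $\mathcal F_j$ be generated by $\theta_1,\dots,\theta_j$. From now on, constants may depend on the layer, the observable and the data, but not on $L$. The first lemma collects standard arguments about random products in compact groups.

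\begin{lem}\label{lem:mix}
The circuit is controllable for almost every $(v_1,\dots,v_p)\in\Gr^p$. If it is controllable, there is $\beta<1$ such that, for $i\le j$, the conditional law of $W_j$ given $\mathcal F_i$ is within $C\beta^{j-i}$ of $\nu_0$ in total variation.
\end{lem}

\begin{proof}
The closed group generated by the layers contains $v=W_p(0)$ and $\exp(\R\gamma_1)$. For Haar-random gates, $v$ is Haar distributed. Almost surely its powers are dense in a maximal torus, and $\gamma_1$ has a nonzero component in every real root space of this torus. These spaces are inequivalent irreducible representations of the torus. So the Lie algebra of the group contains all of them, and equals $\g$.

Now assume controllability. Among all parameter strings with a whole number of layers, choose $\theta^*$ for which $\mathfrak v=\operatorname{span}_jH_j(\theta^*)$ has maximal dimension. Let $w^*$ be its product, and let $w$ be the product of any other such string $\theta'$. For the concatenation $(\theta^*,\theta',\theta^*)$, the span of the $H_j$ contains $\mathfrak v+(ww^*)^\top\mathfrak v$. By maximality, $ww^*$ preserves $\mathfrak v$. The products $w$ are dense in $\Gr$, because a closed subsemigroup of a compact group is a group. Hence $\mathfrak v$ is an ideal. It contains $\gamma_1$, which is nonzero in every simple factor, so $\mathfrak v=\g$.

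By \eqref{eq:dW}, the product map is thus a submersion at $\theta^*$. Its law dominates a multiple of $\nu_0$ restricted to $w^*\mathcal B$, where $\mathcal B$ is a conjugation-invariant open ball around $1$. Since $\Gr$ is compact and connected, a high convolution power of $\mathbf 1_{\mathcal B}$ is continuous and everywhere positive. So, for some fixed number of layers, the law of their product dominates $\epsilon\nu_0$ with $\epsilon>0$. Each complete block of this length between $i$ and $j$ contracts the distance to $\nu_0$ by the factor $1-\epsilon$.
\end{proof}

Put $\sT_j=H_j\otimes H_j\in\operatorname{End}(\g)$ and $\sM=\frac1d\sum_{j\le d}\sT_j$. By \eqref{eq:dW},
\begin{equation}\label{eq:kM}
k_{ab}=\nm{\nabla\bar\Phi_a(W_d),\sM\nabla\bar\Phi_b(W_d)}.
\end{equation}
Training can change each $H_j$ by an amount of order one, and it makes the angles dependent. A law of large numbers at initialization is therefore not enough. Instead we regard the whole trajectory as a function of the initial tensors $\sT_j$, and apply Lindeberg's replacement method.

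\begin{lem}\label{lem:hom}
Let the circuit be controllable and $\|u\|_{L^1}\le C_0$. Let $\Psi(w,w',M)$ be a measurable function on $\Gr\times\Gr\times\operatorname{End}(\g)$ that is $C^3$ in $(w',M)$. Assume that $\Psi$ and these derivatives are bounded by $C_0$ for $\|M\|\le\max_j|\gamma_j|^2$. With $\theta_s=X_s[u](\theta)$, set
\[
\mathcal E_s=\E\,\Psi\big(W_d(\theta),W_d(\theta_s),\sM(\theta_s)\big)-\int\Psi\big(w,Y_s[u](w),c\,\mathrm{Id}\big)\de\nu_0(w).
\]
Then $|\mathcal E_s|\le C/d$ and $|\mathcal E_s-\mathcal E_0|\le\frac Cd\int_0^s|u|$ for all $s$.
\end{lem}

\begin{proof}
\emph{Step 1: a closed system.} Let $w=W_d(\theta)$, $\sT_j=\sT_j(\theta)$ and $Q_l(s)=W_l(\theta)^{-1}W_l(\theta_s)$. Then $H_j(\theta_s)=Q_{j-1}^\top H_j(\theta)$, and the $j$-th angle has velocity $\frac1d\nm{H_j(\theta_s),b(wQ_d)u_s}$. By \eqref{eq:dW},
\begin{equation}\label{eq:Q}
\dot Q_l=Q_l\ad\big(\sM_l\,b(wQ_d)u_s\big),\qquad\sM_l=\frac1d\sum_{j\le l}Q_{j-1}^\top\sT_jQ_{j-1},\qquad Q_l(0)=1 .
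\end{equation}
Also $W_d(\theta_s)=wQ_d(s)$ and $\sM(\theta_s)=\sM_d(s)$.

System \eqref{eq:Q} makes sense for any $w\in\Gr$ and any sequence $\sT$ with $\|\sT_j\|\le\max_i|\gamma_i|^2$, and its solution stays in $\Gr^d$. Define
\[
\sF_s(w,\sT)=\Psi(w,wQ_d(s),\sM_d(s)).
\]
For the sequence $\sT^{(0)}=(c_j\mathrm{Id})_j$, we have $\sM_d=c\,\mathrm{Id}$ and $wQ_d(s)=Y_s[u](w)$. Therefore
\[
\mathcal E_s=\E\,\sF_s(W_d,\sT)-\int\sF_s(w,\sT^{(0)})\de\nu_0(w).
\]

\emph{Step 2: each tensor has a small influence.} Give sequences $Q$ the norm $\max_l\|Q_l\|$, and sequences $\sT$ the norm $\frac1d\sum_j\|\sT_j\|$. In these norms, $(\sM_l)_l$ is given by a trilinear map of norm at most one. Hence the right-hand side of \eqref{eq:Q} and its first two derivatives in $(Q,\sT)$ are bounded by $C|u_s|$. The variational equations and Gr\"onwall's inequality bound the first two $\sT$-derivatives of $Q(s)$ by $C$, and those of $\dot Q(s)$ by $C|u_s|$. Writing $\partial_j$ for the derivative in $\sT_j$, we get
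\begin{equation}\label{eq:infl}
|\sF|\le C_1,\qquad\|\partial_j\sF\|\le C_1/d,\qquad\|\partial_i\partial_j\sF\|\le C_1/d^2 .
\end{equation}
This holds for $\sF=\sF_s$ with $C_1=C$, and for $\sF=\sF_s-\sF_0$ with $C_1=C\int_0^s|u|$. By linearity it suffices to prove, assuming \eqref{eq:infl} with $C_1=1$, that
\begin{equation}\label{eq:goal}
|\E\,\sF(W_d,\sT)-\bar\sF(\sT^{(0)})|\le C/d,\qquad\text{where }\bar\sF=\int\sF(w,\cdot)\de\nu_0(w).
\end{equation}

\emph{Step 3: replacement.} The $q$ simple ideals of $\g$ are inequivalent irreducible representations of $\Gr$, and $\gamma_j$ has the same norm in each. By Schur's lemma, the Haar average of $w^\top\gamma_j\otimes w^\top\gamma_j$ is $c_j\mathrm{Id}$. So $\sZ_j=\sT_j-c_j\mathrm{Id}$ satisfies, by Lemma \ref{lem:mix},
\begin{equation}\label{eq:dec}
\|\E[\sZ_j\mid\mathcal F_{i-1}]\|\le C\beta^{j-i}\qquad(1\le i\le j).
\end{equation}
Let $\sT^{(j)}=(\sT_1,\dots,\sT_j,c_{j+1}\mathrm{Id},\dots,c_d\mathrm{Id})$. This sequence is $\mathcal F_{j-1}$-measurable. Telescoping and Taylor's formula give
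\[
\sF(W_d,\sT)-\sF(W_d,\sT^{(0)})=\sum_{j=1}^d\partial_j\sF(W_d,\sT^{(j-1)})\sZ_j+O(1/d).
\]
Condition the $j$-th term on $\mathcal F_{j-1}$. By Lemma \ref{lem:mix}, its expectation is
\[
\E[\partial_j\bar\sF(\sT^{(j-1)})\sZ_j]+O(\beta^{d-j}/d).
\]
We telescope once more:
\[
\partial_j\bar\sF(\sT^{(j-1)})=\partial_j\bar\sF(\sT^{(0)})+\sum_{1\le i<j}\big(\partial_j\bar\sF(\sT^{(i)})-\partial_j\bar\sF(\sT^{(i-1)})\big).
\]
The first term is deterministic and $O(1/d)$. The $i$-th difference is $\mathcal F_{i-1}$-measurable and $O(1/d^2)$. So \eqref{eq:dec} yields
\[
|\E[\partial_j\bar\sF(\sT^{(j-1)})\sZ_j]|\le C\beta^{j-1}/d+C/d^2 .
\]
All these errors sum over $j$ to $O(1/d)$. Finally, $\E\,\sF(W_d,\sT^{(0)})=\bar\sF(\sT^{(0)})+O(\beta^d)$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Item a.} Since $y\in\Y_*$, there are $S$ and $\lambda$ with $\bar K_s\ge\lambda$ on $\bar E$ for $s>S$. In particular $\bar r\in L^1$. Apply Lemma \ref{lem:hom} with $u=\bar r$ to $\bar\Phi$ and to \eqref{eq:kM}. Then change the control from $\bar r$ to $r$ by Lemma \ref{lem:flow}. We obtain
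\[
|r_0-\bar r_0|\le\frac Cd,\qquad\|K_s-\bar K_s\|\le C\Big(\frac1d+\int_0^s|r-\bar r|\Big).
\]
Since $E\subset\bar E$, Lemma \ref{lem:stab}(ii) applies in $\bar E$ for all $L\ge L_0$. It gives
\begin{equation}\label{eq:close}
|r_s-\bar r_s|\le\frac Cde^{-\kappa s},\qquad\|K_s-\bar K_s\|\le\frac Cd\le\frac\lambda4 .
\end{equation}
So the flow at every depth $L\ge L_0$ is $(S,\lambda/2)$-stable up to time $\infty$, and Theorem \ref{thm:general} applies with a constant independent of $L$.

\emph{The bound in item c.} Let $\varphi=h\circ W_d$ and $\|z\|_{L^1}\le1$. Lemma \ref{lem:hom} with $u=\bar r+z$, Lemma \ref{lem:flow} and \eqref{eq:close} give
\begin{equation}\label{eq:bias}
\sup_s\big|\nm{\mu_0,\varphi\circ X_s[r+z]}-\nm{\nu_0,h\circ Y_s[\bar r+z]}\big|\le C_h/d .
\end{equation}
The case $z=0$ is the required bound. Together with item b it implies \eqref{eq:recenter}.

\emph{Item b.} We compare $\Lambda_s\varphi$ with $(\bar\Lambda_sh)\circ W_d$, term by term in \eqref{eq:volt}. For fixed $s$, apply Lemma \ref{lem:hom} with $u=\bar r$ to $\Psi=(h(w')-h(Y_s[\bar r](w)))^2$. Together with Lemma \ref{lem:flow} and \eqref{eq:close}, this gives
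\begin{equation}\label{eq:strong}
\|\varphi\circ X_s[r]-h\circ Y_s[\bar r]\circ W_d\|_{L^2(\mu_0)}\le C_hd^{-1/2}.
\end{equation}
Next use \eqref{eq:bias} for the perturbations $0$ and $\epsilon z$, where $0<\epsilon\le1$, and expand by Lemma \ref{lem:flow} on both spaces. We find
\[
\Big|\int_0^s(A^\varphi_{s,\tau}-\bar A^h_{s,\tau})z_\tau\de\tau\Big|\le C_h\Big(\frac1{\epsilon d}+\epsilon\Big).
\]
Choosing $\epsilon=d^{-1/2}$ and taking the supremum over $\|z\|_{L^1}\le1$ gives
\begin{equation}\label{eq:Aclose}
|A^\varphi_{s,\tau}-\bar A^h_{s,\tau}|\le C_hd^{-1/2}.
\end{equation}
Let $\Delta_s(h)=\|\Lambda_s\varphi-(\bar\Lambda_sh)\circ W_d\|_{L^2(\mu_0)}$. By \eqref{eq:volt}, \eqref{eq:Lam} and \eqref{eq:bias}--\eqref{eq:Aclose},
\[
\Delta_s(h)\le C_h(1+s)d^{-1/2}+C_h\int_0^s\Delta_\tau(\bar\Phi)\de\tau .
\]
Gr\"onwall's inequality, applied first to $h=\bar\Phi$, shows that $\Delta_s(h)\to0$ as $d\to\infty$ for each finite $s$.

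Consider $\zeta^N_s=N^{-1/2}\sum_i\Lambda_s\varphi(\theta^i_0)$ at depth $L_N$. Since the law of $W_d$ tends to $\nu_0$, the covariances of these variables, at finite times and for different $h$, converge to those of $\nm{\bar\delta_s,h}$. The summands are independent and uniformly bounded. Lindeberg's CLT for triangular arrays gives convergence of the finite-dimensional distributions. By \eqref{eq:Lam}, for some $\kappa>0$ and all large $N$,
\[
\E\Big[|\zeta^N_0|^2+\int_0^\infty e^{\kappa s}|\dot\zeta^N_s|^2\de s\Big]\le C_h .
\]
The sublevel sets of this quadratic functional are relatively compact in $C([0,\infty])$, by the Arzel\`a--Ascoli theorem. So $\zeta^N$ is tight and converges in law. By item a, $\sup_s|\nm{\delta^N_s,\varphi}-\zeta^N_s|\to0$ in $L^2$, which finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}
In both examples $n=q=1$, $p=2$, and all $V_j=I$. We write $\sigma_X,\sigma_Z$ for the Pauli matrices.

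\begin{proof}[Proof of item a]
Take $G_1=\sigma_Z$, $G_2=\Ob=\sigma_X$ and $y=1/2$. The circuit is controllable, and $y\in\Y_*$ by Theorem \ref{thm:labels}(A). The mean Bloch vector vanishes after the second gate, so $r_0=\bar r_0=-1/2$.

Consider the Bloch vector just before gate $j$, and let $\alpha_j$ be the mean square of its component orthogonal to the axis of that gate. Then $\alpha_1=0$ and $\alpha_{j+1}=1-\alpha_j/2$, so $\alpha_j=\frac23(1-(-\frac12)^{j-1})$. For the observable, propagated backwards to gate $j$, the same quantity is $\alpha_{d+1-j}$. The two vectors and $\theta_j$ are independent. Hence $\E(\partial_jf)^2=\frac12\alpha_j\alpha_{d+1-j}$, and
\[
K_0=\frac1{2d}\sum_{j=1}^d\alpha_j\alpha_{d+1-j}=\frac29-\frac8{27d}+O(2^{-d}).
\]
By \eqref{eq:close}, $\bar K_0=2/9$.

The difference $z=r-\bar r$ solves $\dot z=-Kz-(K-\bar K)\bar r$, with $z_0=0$. So $|z_s|\le Cs/d$ by \eqref{eq:close}. For $s\le1$, Lemma \ref{lem:flow} and the second estimate of Lemma \ref{lem:hom} give $K_s-\bar K_s=K_0-\bar K_0+O(s/d)$. Therefore
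\[
z_s=-\frac{4s}{27d}+O\Big(\frac{s^2}d+2^{-d}\Big).
\]
For a small fixed $s>0$ and all large $d$, it follows that $|z_s|\ge s/(10d)$. At this time and at $x=x_1$, the left-hand side of \eqref{eq:recenter} equals $\psi_N(s,x_1)+\sqrt Nz_s$. By Theorem \ref{thm:main}b, \eqref{eq:recenter} forces $\sqrt Nz_s\to0$, that is, $L_N/\sqrt N\to\infty$. The converse is Theorem \ref{thm:main}c.
\end{proof}

\begin{proof}[Proof of item b]
Take $G_1=\sigma_X\otimes I$, $G_2=I\otimes\sigma_X$ and $\Ob=\frac13\sigma_Z\otimes(2\sigma_Z+I)$, so that $o_\pm=\pm1$. Let $\phi_1$ and $\phi_2$ be the sums of the odd and of the even angles. Then
\[
f=g(\phi)=\tfrac13\cos\phi_1\,(2\cos\phi_2+1).
\]
At every depth, $\phi$ is initially uniform on $\Tor^2$ and evolves by $\dot\phi=-\frac12r^N\nabla g(\phi)$.

Let $\chi_\tau$ be the gradient ascent flow of $g$, and let $g^+=\lim_{\tau\to\infty}g\circ\chi_\tau$. The function $g$ has nondegenerate local maxima at $(0,0)$ and $(\pi,\pi)$, with values $1$ and $1/3$. So $g^+$ takes both values on open sets, and its variance $\sigma^2$ is positive. Let $y$ be the mean of $g^+$. Since $g$ has mean zero, $0<y<1$.

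All experts follow $\chi_\tau$ with the common clock $\dot\tau=\frac12(y-F_N)$, and $F_N$ is nondecreasing in $\tau$. With probability tending to one, $F_N<y$ at time zero. On this event,
\[
F_N(\Theta_\infty,x_1)=\min\Big\{y,\ \frac1N\sum_{i=1}^Ng^+(\phi^i_0)\Big\}.
\]
The same argument shows that the mean-field output tends to $y$. Hence $\psi_N(\infty,x_1)$ converges in law to $\min\{0,\mathcal N(0,\sigma^2)\}$, which is not Gaussian.
\end{proof}

\section{Conclusions}\label{sec:concl}

For controllable layered circuits and the labels of Theorem \ref{thm:labels}, the Gaussian approximation of a trained MoE holds with rate $N^{-1/2}$ until the end of training, uniformly in the depth. The parameter space changes with the depth, but the law of the unitary implemented by an expert has a limit. The joint limit of many experts and many layers is described through this law.

The results leave several questions open.
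\begin{itemize}
\item The constant in Theorem \ref{thm:general} does not depend on the number of qubits, but $C$ and $L_0$ in Theorem \ref{thm:main} do, and we have not estimated them. We do not treat experts whose number of qubits grows with $N$.
\item If a class contains several training inputs and $\Ob$ has more than two distinct eigenvalues, we only prove that $\Y_*$ is a nonempty open set. We do not know whether it has full measure in $\Y$.
\item Labels on the boundary of $\Y$, or outside $\Y$, are covered only on bounded time intervals.
\end{itemize}

\end{document}
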